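# Feature Matching Categories Can Be Subdivided Only Along a Few Features

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Categories come in hierarchies: people can judge how representative something is of *bird*, and also of *robin* or *penguin* (Rosch, *et al*., 1976). Danks (2004) reads the similarity measures of feature matching, exemplar, and causal model theories as probability distributions over cases. That reading ties the levels of a hierarchy together, since the distribution for a category must be a weighted average of the distributions for its subcategories. Can a single theory describe both levels? And if so, how different can the subcategories be?

I show that feature matching theory can do so only if the subcategories agree on almost everything. If a category and its $k$ subcategories all have feature matching models, then the number of features that bear on subcategory membership is at most polynomial in $k$. This bound does not depend on how many features there are, which of them interact, or how strongly. A bound independent of the number of features also holds for every theory with interactions of bounded order. Exemplar models obey no such bound.

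The main step is a linear independence theorem, which also gives a condition for a mixture of feature matching models (in statistical terms, Ising models) to be uniquely decomposable. Such questions are well understood when features do not interact (Allman, *et al*., 2009). The closest earlier result is the splitting theorem of Lovitz & Petrov (2021), which limits the number of factors on which a minimal dependent set of product tensors can differ. For interacting features, Miao, *et al*. (2023) study identifiability of particular Ising mixtures, and Alexandr, *et al*. (2024) study mixtures on a common decomposable graph. To my knowledge, no earlier result covers arbitrary graphs and arbitrary parameter values. Finally, when there are two subcategories and the probability of membership takes just two values, the existence of a bound follows from the theorem of Nisan & Szegedy (1994) that a Boolean function of bounded degree depends on boundedly many variables. Here the probabilities may take any number of values.

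## 2. Feature Matching Models and Subcategories

A case is a vector $x\in\{0,1\}^m$. A *feature matching model* is a measure proportional to
$$S(x)=\prod_{i\le i'} s_{ii'}^{\,1-x_ix_{i'}},\qquad s_{ii'}>0 .$$
More generally, a measure has *order $d$* if it equals $e^{q}$ for a real multilinear polynomial $q$ of degree at most $d$. The feature matching models are exactly the measures of order 2. Changing the prototype only reparametrizes this class, so different categories may have different prototypes. We always compute the $s$-parameters relative to the "all present" case.

A *taxonomy* with $k\ge2$ subcategories consists of probability distributions $P_0,\dots,P_k$ and positive base rates $\pi_1,\dots,\pi_k$ such that
$$P_0=\pi_1P_1+\dots+\pi_kP_k .$$
It has order $d$ if all $k+1$ distributions do. The probability that $x$ belongs to subcategory $j$ is $p_j(x)=\pi_jP_j(x)/P_0(x)$. A feature is *diagnostic* if some $p_j$ depends on it. Other features cannot affect the choice among subcategories under any response rule that uses only ratios of similarities. Let $N_d(k)$ be the supremum of the number of diagnostic features, over all $m$ and all taxonomies of order $d$.

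The *difference graph* of a feature matching taxonomy joins distinct features $i,i'$ when the models do not all have the same $s_{ii'}$. Simple difference graphs give exact bounds. (Proofs are in the Appendix.)

> **Theorem 1:** Consider a feature matching taxonomy. (i) If the difference graph has no edges, at most $k-1$ features are diagnostic. (ii) Any set of pairwise non-adjacent features contains at most $2(k-1)$ diagnostic ones, so a bipartite difference graph allows at most $4(k-1)$. The bounds $k-1$ and $4(k-1)$ are attained.

Part (i) also follows from the splitting theorem. Theorem 1 is no help when every pair of features may interact differently in different subcategories. For that case, call $e^q$ and $e^{q'}$ *$r$-separated* if $q-q'$ is nonconstant and has $r$ monomials of its own top degree on pairwise disjoint sets of features.

> **Theorem 2:** There is an absolute constant $C_1$ such that any $k\ge 2$ feature matching models that are pairwise $k^{C_1}$-separated are linearly independent.

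This yields the central result.

> **Theorem 3:** There is an absolute constant $C_2$ such that $5(k-1)\le N_2(k)\le k^{C_2}$ for all $k\ge2$.

That is, outside a set of $k^{C_2}$ features, the category and all of its subcategories have identical parameters, including those for interactions with features inside the set. There are two further consequences.

> **Corollary 1:** There is an absolute constant $C_3$ with the following property. Suppose $P$ is a mixture, with positive weights, of $k\ge2$ feature matching models, any two of which differ in $s_{ii'}$ on $k^{C_3}$ disjoint pairs $i\ne i'$. Then $P$ has no other representation as a mixture of at most $k$ feature matching models.

> **Corollary 2:** If summing out one feature of a feature matching model leaves a feature matching model, then that feature interacts with at most $N_2(2)$ others.

Corollary 1 has no exceptional parameter values. It does need differences in the interactions: two weighted models without interactions can exchange their values on the cases with $x_1=1$, and the results are again feature matching models. Corollary 2 concerns a failure of closure that is usually handled by approximation (Cox & Wermuth, 1994). It shows that no choice of parameters avoids the failure at a highly connected feature.

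## 3. Causal Models and Exemplar Models

One might hope to escape Theorem 3 by allowing triples or quadruples of features to interact. A bound of the same kind remains.

> **Theorem 4:** For all $d$ and $k$ there is an $R(d,k)$ such that any $k$ pairwise $R(d,k)$-separated measures of order $d$ are linearly independent. Moreover, $N_d(k)$ is finite.

> **Corollary 3:** If a category and its $k$ subcategories have strictly positive Bayes net models with at most $\Delta$ parents per feature, then at most $N_{\Delta+1}(k)$ features are diagnostic. The graphs need not be the same.

Exemplar models behave quite differently. If the subcategories have exemplar models with common $s$-parameters, then pooling and reweighting their exemplars gives an exemplar model for the category. Suppose that one subcategory stores only the "all present" case, another stores only the "all absent" case, and every $s$-parameter is less than 1. Then all $m$ features are diagnostic.

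## 4. Conclusion

Under the probabilistic reading, the theories of categorization differ in the hierarchies that they can express. If a few subcategories differ on sufficiently many features, then feature matching models cannot hold at both levels, and neither can causal models with few parents. Either some category has a different kind of model, or the ratings at the two levels violate the law of total probability.

These results concern exact equality of distributions, and do not exclude a close approximate fit. The constants in Theorems 2 and 3 are large, so Theorem 1 is the relevant bound at the scale of an experiment. I have not determined whether $N_2(2)=5$, whether $N_2(k)$ is linear in $k$, or whether $N_d(k)$ is polynomial in $k$ for $d>2$.

## Appendix

Products and exponentials of vectors are coordinatewise. Random choices are uniform unless stated otherwise. We write $y^w$ for $y$ with feature $w$ flipped, and $\partial_wq$ for the value of $q$ at $x_w=1$ minus its value at $x_w=0$. We use four known facts.

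**Fact A** (Razborov & Viola, 2013; see Meka, *et al*., 2015, Theorem 1.3). A multilinear polynomial of degree $d\ge1$ with $r$ disjoint monomials of degree $d$ takes any given value on the cube with probability $O(r^{-1/(d2^{d+1})})$.

**Fact B** (consequences of Bézout's inequality; Heintz, 1983). In $(\mathbb C^\times)^n$, the common zero set of any family of polynomials of degree at most $D$ has at most $D^n$ irreducible components. Given $\sigma$ such polynomials, at most $(1+\sigma D)^n$ varieties occur as components of zero sets of subfamilies. (Each is reached by at most $n$ successive cuts with one of the polynomials, and a cut multiplies total degree by at most $D$.)

**Fact C** (Harper, 1964). The subgraph of the cube induced on a nonempty set $A$ has average degree at most $\log_2|A|$.

**Fact D** (Pólya, 1922). If none of the Wronskians $W(f_1,\dots,f_i)$, $i\le k$, of real analytic functions has a zero in an interval, then every nontrivial linear combination of $f_1,\dots,f_k$ has at most $k-1$ zeros there.

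### Proofs of Feature Matching Model Theorems

**Lemma 1:** If $\ell_1,\dots,\ell_k$ are affine and $\sum_je^{\ell_j}=1$ on the cube, then at most $k-1$ features occur in them.

**Proof of Lemma 1:** Let $v_i\in\mathbb R^k$ be the nonzero coefficient vector of an occurring feature $i$, and let $p=e^{\ell(x)}$. If $x_i=0$, then $\sum_jp_je^{v_{ij}}=1$. Since $e^t>1+t$ for $t\neq0$, we get $p\cdot v_i<0$. Likewise, $p\cdot v_i>0$ if $x_i=1$.

If $k$ features occur, some nontrivial combination $\sum a_iv_i$ is a constant vector $(c,\dots,c)$. Then $\sum a_i\,p\cdot v_i=c$ for all $x$. But $x$ can be chosen to make this sum positive, and also to make it negative. ■

**Proof of Theorem 1:** The $\log p_j$ are quadratic, and their quadratic monomials are edges of the difference graph. Lemma 1 therefore gives (i).

For (ii), fix the features outside the given set at random. Every $\log p_j$ becomes affine, so at most $k-1$ features of the set still occur. For each diagnostic $i$ in the set, some $\partial_i\log p_j$ is a nonzero affine function of the fixed features. Hence $i$ still occurs with probability at least $1/2$. Taking expectations gives (ii).

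For the examples, suppose $0<p<1$ depends on exactly $t$ features, and both $p$ and $1-p$ have order 2. Take copies $p^{(1)},\dots,p^{(k-1)}$ on disjoint sets of features, put $p^{(k)}=1$, and define
$$p_j=p^{(j)}\prod_{i<j}\bigl(1-p^{(i)}\bigr). \tag{1}$$
These sum to 1. For any feature matching distribution $P_0$, setting $\pi_jP_j=p_jP_0$ gives a feature matching taxonomy with $t(k-1)$ diagnostic features.

For (i), take $p=(1+x_1)/3$. For (ii), write $y_i=2x_i-1$ and $g=(y_1y_3+y_1y_4+y_2y_3-y_2y_4)/2$, and take $p=1/2+g/6$. Since $g=\pm1$, both $\log p$ and $\log(1-p)$ are affine in $g$. The difference graph is a disjoint union of 4-cycles. ■

Theorem 2 requires three lemmas. The plan is to show that a linear relation survives when we formally add the same feature many times, which reduces the problem to one variable. The first lemma handles one variable by the method of Voorhoeve & van der Poorten (1975).

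**Lemma 2:** Let $g_1,\dots,g_k$ be real polynomials in $t$ of degree at most 2, no two differing by a constant. The vectors $(e^{g_j(t)})_{j\le k}$, for $t=0,\dots,k^4$, span $\mathbb R^k$.

**Proof of Lemma 2:** The functions $e^{g_j}$ have different rates of growth, so they are linearly independent. The Wronskian of the first $i$ is thus $e^{g_1+\dots+g_i}$ times a nonzero polynomial of degree at most $\binom i2$. These Wronskians have $z\le\binom{k+1}3$ real zeros in all. By Fact D, a nontrivial combination has at most $z+(z+1)(k-1)<k^4$ real zeros. ■

Let $\varphi:\{0,1\}^Y\to\mathbb R^n$ be affine, with $|Y|\le m$, and let $\varphi_w$ be the coefficient of $y_w$. Call a subspace $K\subseteq\mathbb R^n$ *$(\varepsilon,h)$-adequate* for $\varphi$ if there is a set $W\subseteq Y$ with $|Y\setminus W|\le\varepsilon m$ such that the subset sums of $(\varphi_w)_{w\in W}$ meet at most $e^h$ cosets of $K$. Any intersection of subspaces of $\mathbb R^n$ is the intersection of at most $n$ of them. Therefore:
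$$\text{any intersection of }(\varepsilon,h)\text{-adequate subspaces is }(n\varepsilon,nh)\text{-adequate.}\tag{2}$$

The next lemma is a probabilistic form of the stabilizer argument used in zero estimates (Philippon, 1986). Its tie-breaking device is from Broder (1997), and its last step resembles a bound of Shkredov & Yekhanin (2011).

**Lemma 3:** Let $\mathcal F$ be a set of $\rho$ polynomials of degree at most $D$ in $n$ variables, and let $0<\varepsilon<1$. There is an $(\varepsilon,h)$-adequate subspace $K$ for $\varphi$, with $h=\mathrm{poly}(n,\rho,D,1/\varepsilon)\ln(2m+1)$, such that all but an $\varepsilon$ fraction of the $y$ are *generic* in this sense: every $f\in\mathcal F$ that vanishes at $e^{\varphi(y)}$ vanishes on all of $e^{\varphi(y)+K}$.

**Proof of Lemma 3:** For a subcube $Q$, define
$$X(Q)=\{g\in(\mathbb C^\times)^n:\ f(ge^{\varphi(y)})=0\text{ whenever } y\in Q,\ f\in\mathcal F,\ f(e^{\varphi(y)})=0\}.$$
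This set contains $\mathbf 1$. Let $\delta(Q)$ be the largest dimension of a component through $\mathbf 1$, and let $\mathcal C(Q)$ be the set of components through $\mathbf 1$ of that dimension. Put
$$\Phi(Q)=(1+n\ln D)\,\delta(Q)+\ln|\mathcal C(Q)| .$$
By Fact B, $0\le\Phi\le\Phi_0:=(n+1)(1+n\ln D)$. Order all the components that occur at random, and let $Z(Q)$ be the first member of $\mathcal C(Q)$. For $Q\subseteq Q'$,
$$\Pr[Z(Q)\ne Z(Q')]\le\Phi(Q)-\Phi(Q').\tag{3}$$
Indeed, if $\delta$ drops, the right side is at least 1. Otherwise $\mathcal C(Q')\subseteq\mathcal C(Q)$, and the left side is $1-|\mathcal C(Q')|/|\mathcal C(Q)|\le\ln(|\mathcal C(Q)|/|\mathcal C(Q')|)$.

Let $Q(y,S)$ be the subcube through $y$ in which the features in $S$ are free. Choose $y$ at random, and enlarge $S$ from $\varnothing$ by $\tau=\lceil4n\Phi_0/\varepsilon^2\rceil$ independent random draws of a feature. At some step, the expected decrease of $\Phi$ is at most $\Phi_0/\tau$. Both $Q(y,S)$ and $Q(y^w,S)$ lie in $Q(y,S\cup\{w\})$. So by (3) we can fix an ordering and a set $S$, with $|S|\le\tau$, such that $Z(y):=Z(Q(y,S))$ satisfies
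$$\Pr_{y,w}[Z(y)\ne Z(y^w)]\le \varepsilon^2/(2n).$$

Call a level set $A=\{y:Z(y)=Z\}$ *good* if $\Pr_{y\in A,\,w}[y^w\notin A]\le\varepsilon/(2n)$. By Markov's inequality, good level sets contain all but an $\varepsilon$ fraction of the $y$. For a good $A$, put
$$K_Z=\{v\in\mathbb R^n:e^vZ=Z\}.$$
This group is a subspace. To see this, let $v\in K_Z$ and $z\in Z$, and let $f$ be a polynomial vanishing on $Z$. Then $f(e^{tv}z)$ is a linear combination of real exponentials in $t$ that vanishes at all integers, and hence at all real $t$. Also $e^{K_Z}\subseteq Z\subseteq X(\{y\})$ for $y\in A$, because $\mathbf 1\in Z$. So if $K$ is the intersection of the $K_Z$ over good level sets, all members of those sets are generic.

It remains to prove adequacy. For $y\in A$, the variety $e^{\varphi(y)}Z$ is a component of the common zero set of some of the polynomials
$$z\mapsto f\Bigl(z\exp\sum_{w\in S}a_w\varphi_w\Bigr),\qquad f\in\mathcal F,\quad a\in\{0,\pm1\}^S.$$
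By Fact B, it has at most $E=(1+3^\tau\rho D)^n$ possible values. Thus $\varphi(A)$ meets at most $E$ cosets of $K_Z$.

Let $W$ be the set of $w$ with $\Pr_{y\in A}[y^w\notin A]\le1/2$. Since $A$ is good, $|Y\setminus W|\le\varepsilon m/n$. Take a maximal $\Lambda\subseteq W$ such that the subset sums of $(\varphi_w)_{w\in\Lambda}$ are distinct modulo $K_Z$. A member of $A$ has, on average, at least $|\Lambda|/2$ neighbors in $A$ in the directions $\Lambda$. By Fact C, some $Q(y,\Lambda)$ contains at least $2^{|\Lambda|/2}$ members of $A$. Their images lie in distinct cosets, so $|\Lambda|\le2\log_2E$.

By maximality, each $\varphi_w$ with $w\in W$ is congruent to a $\{0,\pm1\}$-combination of the vectors indexed by $\Lambda$. The subset sums over $W$ therefore meet at most $(2m+1)^{|\Lambda|}$ cosets. So $K_Z$ is $(\varepsilon/n,\ 2\log_2E\cdot\ln(2m+1))$-adequate, and (2) finishes the proof. ■

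**Lemma 4:** There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $m\ge k^{C_0}$, and let $q:\{0,1\}^m\to\mathbb R^k$ have degree at most 2. Suppose that $\partial_wq(x)$ has $k$ distinct coordinates with probability at least $0.9$ over $x$ and $w$. Then $e^{q_1},\dots,e^{q_k}$ are linearly independent.

**Proof of Lemma 4:** We show that the vectors $e^{q(x)}$ span $\mathbb R^k$. Put $L=k^4$.

*Step 1: A stable span.* Start at a random case and free the features one at a time, in random order. The dimension of the span of $e^q$ over the resulting subcube rises by at most $k$ in all. So for some $1\le b\le400kL$, step $b+1$ raises it with probability at most $1/(400L)$.

Given a set $B$ of $b$ features with complement $Y$, write cases as $(x,y)\in\{0,1\}^B\times\{0,1\}^Y$, and let $U(y)=\operatorname{span}_x e^{q(x,y)}$. Call $y$ *$w$-stable* if $U(y)=U(y^w)$. Comparing each of these spaces with their sum, we see that $B$ can be fixed so that
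$$\Pr_{y,\,w\in Y}[y\text{ is not }w\text{-stable}]\le1/(200L).\tag{4}$$

Since $q$ is quadratic,
$$q(x,y)=\alpha(x)+\beta(y)+x\cdot\theta(y),$$
where $\theta$ is a linear map into $(\mathbb R^k)^B=\mathbb R^n$, $n=kb$, and $x\cdot\theta=\sum_{i\in B}x_i\theta^{(i)}$. Let $\theta_w\in\mathbb R^n$ be the coefficient of $y_w$ in $\theta$. Let $\lambda_w=\partial_w\beta$, which is affine.

For $\xi\in\mathbb R^n$, let $M(\xi)$ be the $2^b\times k$ matrix with rows $e^{\alpha(x)+x\cdot\xi}$, and let $V(\xi)$ be its row space. Then $U(y)=e^{\beta(y)}V(\theta(y))$. When $y_w=0$, stability says that
$$e^{\lambda_w(y)}V(\theta(y)+\theta_w)=V(\theta(y)).\tag{5}$$

*Step 2: Directions that do not raise ranks.* Put $\varepsilon=1/(20nL)$. For $\eta\in\mathbb R^k$, let $M_w^*(\xi,\eta)$ be $M(\xi)$ stacked on $M(\xi+\theta_w)\operatorname{diag}(e^\eta)$. Consider the matrices
$$M_w^*(\xi,\eta)\qquad\text{and}\qquad M(\xi+t\theta_w),\quad 0\le t\le L+1.\tag{6}$$
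For each matrix and each $r\le k$, take the sum of the squares of its $r\times r$ minors. This gives $k(L+3)$ polynomials in $(e^\xi,e^\eta)$, of degree at most $2k(b+1)$.

For each $w\in Y$, apply Lemma 3 to these polynomials and the map $y\mapsto(\theta(y),\lambda_w(y))$ on the half cube $y_w=0$. We obtain an $(\varepsilon,h)$-adequate subspace $K_w\subseteq\mathbb R^{n+k}$, with $h=\mathrm{poly}(k)\ln(2m+1)$. If $y$ is generic for $w$, then moving from $(\theta(y),\lambda_w(y))$ by an element of $K_w$ does not raise the rank of any matrix in (6).

For $C_0$ large we have $\varepsilon m\ge1$, so the projection of $K_w$ to $\mathbb R^n$ is $(2\varepsilon,h)$-adequate for $\theta$. Let $H$ be the intersection of these projections over all $w$. By (2), $H$ is $(2n\varepsilon,nh)$-adequate for $\theta$. Let $W$ be a set witnessing this.

*Step 3: Blocks that imitate one feature.* For $S\subseteq W$, let $\mu_S$ be the distribution of $\sum_{w\in S}y_w\theta_w$ modulo $H$. Its entropy is at most $nh$. Build $S_1\subseteq W$ by adding features for as long as some feature raises this entropy by at least $\varepsilon^2/2$. Build disjoint sets $S_2,\dots,S_L$ in the same way from the unused features of $W$, starting from $\varnothing$ each time. Each $S_a$ has at most $2nh/\varepsilon^2$ members.

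Let $w\in W$ be unused. The entropy gained by adding $w$ to $S_a$ is the average relative entropy of $\mu_{S_a}$ and its translate by $\theta_w$, each taken with respect to their midpoint. By Pinsker's inequality, the gain is at least half the square of the total variation distance between the two. That distance is therefore at most $\varepsilon$.

For $C_0$ large, $B$ and the $S_a$ together contain at most $0.1m$ features. Also $|Y\setminus W|\le0.1m$. By (4), at most $0.1m$ features have probability of instability above $1/(20L)$. By hypothesis, at most $0.2m$ features $w$ give $\partial_wq$ distinct coordinates with probability below $1/2$. Fix a feature $w$ outside all of these sets.

For each $a$, couple two uniform assignments $z_a,z_a'$ to $S_a$ so that, with probability at least $1-\varepsilon$,
$$v_a:=\theta_w-\theta(z_a'-z_a)\in H.$$
Do this independently for different $a$. Set $y_w=0$, and choose $x$ and the remaining features at random. For $T\subseteq\{1,\dots,L\}$, let $y_T$ use $z_a'$ for $a\in T$ and $z_a$ otherwise. Each $y_T$ is uniform on the half cube. Put $y=y_\varnothing$.

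Consider the $2L$ sets $T$ that are initial segments (including $\varnothing$) or singletons. The probability that one of these $y_T$ is unstable or non-generic, or that some $v_a\notin H$, is at most
$$2L\Bigl(\frac1{20L}+\varepsilon\Bigr)+L\varepsilon\le\frac14 .$$
So we can fix an outcome in which none of these failures occurs and $\partial_wq(x,y)$ has distinct coordinates.

*Step 4: Adding $w$ repeatedly.* Choose a linear map $\iota:H\to\mathbb R^k$ with $(v,\iota v)\in K_w$ for all $v\in H$. Put $V_t=V(\theta(y)+t\theta_w)$. Let $T$ be one of our sets, let $t=|T|$, and put
$$v_T=\sum_{a\in T}v_a=\theta(y)+t\theta_w-\theta(y_T).$$
By (5), the matrices $M(\theta(y_T))$, $M(\theta(y_T)+\theta_w)$, and $M_w^*(\theta(y_T),\lambda_w(y_T))$ have a common rank $r$.

Move by $(v_T,\iota v_T)$ and use the genericity of $y_T$. This shows that
$$V_t+e^{\lambda_w(y_T)+\iota v_T}V_{t+1}$$
has dimension at most $r$. Next, move by $-(v_T,\iota v_T)$ and use the genericity of $y$, for the shifts $t$ and $t+1$ in (6). This shows that $V_t$ and $V_{t+1}$ each have dimension at least $r$. The two summands are therefore equal.

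Write $\lambda=\lambda_w(y)$ and $c_a=\lambda_w(y_{\{a\}})-\lambda+\iota v_a$. Because $\lambda_w$ is affine, we have shown that
$$\exp\Bigl(\lambda+\sum_{a\in T}c_a\Bigr)V_{|T|+1}=V_{|T|}.\tag{7}$$
The singletons in (7) show that $e^{c_a-c_1}$ preserves $V_2$. The initial segments show that $V_0,\dots,V_{L+1}$ are images of one another under diagonal matrices, so $e^{c_a-c_1}$ preserves all of them. Hence $e^{\lambda+tc_1}V_{t+1}=V_t$ for $t\le L$, and by induction
$$\exp\Bigl(t\lambda+\tbinom t2c_1\Bigr)V_t=V_0 .$$
Apply this to row $x$ of $M(\theta(y)+t\theta_w)$, and multiply by $e^{\beta(y)}$. Since $\lambda+x\cdot\theta_w=\partial_wq(x,y)$, we obtain
$$\exp\Bigl(q(x,y)+t\,\partial_wq(x,y)+\tbinom t2c_1\Bigr)\in U(y),\qquad t=0,\dots,L.$$
The $k$ exponents have different increments from $t=0$ to $t=1$. By Lemma 2, $U(y)=\mathbb R^k$. ■

**Proof of Theorem 2:** Let the models be $e^{q_1},\dots,e^{q_k}$, and put $m'=\lceil k^{C_0}\rceil$. Choose $\ell=\mathrm{poly}(k)$ so that the bound in Fact A, for $\ell$ monomials of degree 1 or 2, is at most $1/(10k^2)$.

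Suppose the models are pairwise $k^2\ell m'$-separated. Greedily choose $m'$ disjoint blocks of features, each containing $\ell$ disjoint top-degree monomials of every difference $q_j-q_{j'}$. This is possible because fewer than $k^2\ell m'$ features are used, and each rules out at most one member of a disjoint family. Put any leftover features in the first block.

Draw independent cases $z^0,z^1$. For $u\in\{0,1\}^{m'}$, let $z(u)$ agree with $z^{u_w}$ on block $w$. Then $\tilde q(u)=q(z(u))$ has degree at most 2. The vector $\partial_w\tilde q(u)$ compares two cases that agree outside block $w$ and are independent inside it. Condition on one of them and apply Fact A inside the block. Two given coordinates of $\partial_w\tilde q(u)$ then coincide with probability at most $1/(10k^2)$.

So for some $z^0,z^1$, Lemma 4 applies to $\tilde q$. The $e^{\tilde q_j}$ are linearly independent, and hence so are the $e^{q_j}$. ■

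**Lemma 5:** Suppose that any family of at most $k$ pairwise $R$-separated measures of order $d$ is linearly independent. Then, for any $k$ measures of order $d$, there is a decision tree on the features, of depth at most $d^2k^2R$, with the following property. At each leaf, representatives of the proportionality classes of the restricted measures are linearly independent.

**Proof of Lemma 5:** Suppose two restricted measures are neither proportional nor $R$-separated. Take a maximal disjoint family of top-degree monomials of their log ratio, and query its fewer than $dR$ features. This lowers the degree of that log ratio and raises no other. After at most $d\binom k2$ rounds, every pair is proportional or $R$-separated. ■

**Proof of Theorem 3:** By Theorem 2, Lemma 5 gives a tree of depth $\mathrm{poly}(k)$ for $P_0,\dots,P_k$. At a leaf, the identity $P_0-\sum\pi_jP_j=0$ holds separately within each proportionality class. A class without $P_0$ would give a vanishing sum of positive terms. So there is only one class, and every $p_j$ is constant on the leaf.

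Let $F$ be the set of features queried on the path to one leaf. A quadratic monomial of $\log p_j$ that avoided $F$ would survive the restriction. Hence the features outside $F$ are pairwise non-adjacent. By Theorem 1, at most $|F|+2(k-1)$ features are diagnostic, which proves the upper bound.

For the lower bound, define $p$ on $\{0,1\}^4$ as follows. On cases with 0, 1, 3, and 4 features present, it equals $\frac15,\frac13,\frac23$, and $\frac45$, respectively. The six other cases form three complementary pairs, on which it equals $\frac49,\frac12$, and $\frac59$. These last three values have product $\frac{10}{81}$, and every three-dimensional face contains one case from each pair.

A positive function has order 2 iff, on every three-dimensional face, its products over the even and the odd cases agree. For $p$, the faces $x_i=0$ and $x_i=1$ require
$$\tfrac15\cdot\tfrac{10}{81}=\bigl(\tfrac13\bigr)^3\cdot\tfrac23\qquad\text{and}\qquad\tfrac45\cdot\tfrac{10}{81}=\tfrac13\cdot\bigl(\tfrac23\bigr)^3 .$$
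Both hold. For $1-p$, the same two equations occur in the other order.

Now put $p'(x)=p(x_1\oplus x_5,\dots,x_4\oplus x_5)$, where $\oplus$ is addition modulo 2. In the coordinates $y_i=(-1)^{x_i}$, this substitutes $y_iy_5$ for $y_i$, which preserves degree at most 2. Thus $p'$ and $1-p'$ have order 2, and $p'$ depends on all five features. Construction (1) gives $5(k-1)$ diagnostic features. ■

**Proof of Corollary 1:** Apply Lemma 5 to the at most $2k$ components of two representations, obtaining a tree of depth at most $D=\mathrm{poly}(k)$. Choose $C_3$ with $k^{C_3}>2D$. At each leaf, the $k$ original components lie in different classes. Each of these classes must contain a rival component, and so contains exactly one. The matched components, with their weights, agree on that leaf.

Suppose one rival were matched with different originals at two leaves. Those originals would have the same interactions outside a set of at most $2D$ features, contrary to hypothesis. So the matching is the same at every leaf, and the representations coincide. ■

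**Proof of Corollary 2:** The marginal distribution is a mixture of the two distributions conditional on the feature, and both have order 2. The diagnostic features of this taxonomy are exactly those that interact with the feature summed out. ■

### Proofs of Higher-Order and Causal Model Theorems

Fix $d$ and $k$, and consider sequences of instances in which $m$, the polynomials, and the coefficients may all vary. Call a sequence of polynomials $g$ *diffuse* if $\max_v\Pr[g=v]\to0$. The following proof uses decoupling, as in Costello, *et al*. (2006).

**Lemma 6:** Let $q_1,\dots,q_k$ have degree at most $d$. If $q_1-q_j$ is diffuse for every $j>1$, and $\gamma_1,\dots,\gamma_k$ are real with $\gamma_1\ne0$, then $\Pr[\sum_j\gamma_je^{q_j}=0]\to0$.

**Proof of Lemma 6:** We use induction on $d$, for all $k$ at once. Suppose the probability is at least $\kappa>0$ along a subsequence.

*Reduction.* Passing to a further subsequence, assume that each difference $q_j-q_{j'}$ has fixed degree, and that its largest number of disjoint top-degree monomials is bounded or tends to infinity. If it is bounded for a nonconstant difference, fix the features of a maximal disjoint family, at values that keep the probability at least $\kappa$. This lowers the degree of that difference and raises no other. It preserves diffuseness, because boundedly many features are fixed.

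Repeat until no such difference remains, and merge proportional terms. The first term is merged with no other. If it is the only term, we have a contradiction. So assume that $k\ge2$ and that, for every difference, the number of disjoint top-degree monomials tends to infinity.

*The case $d=1$.* Split the features into blocks numbered $2,\dots,k$, each containing unboundedly many features of every difference. Form the cases $z(u)$ as in the proof of Theorem 2. By Cauchy–Schwarz, applied once per block, they are all zeros of the sum with probability at least $\kappa^{2^{k-1}}$. By Fact A, with probability tending to 1, the increments $a_{w1},\dots,a_{wk}$ of $q_1,\dots,q_k$ across each block $w$ are distinct.

When both events occur, $\sum_j\gamma_j'\prod_we^{a_{wj}u_w}=0$ for all $u$, with $\gamma_1'\ne0$. In each coordinate $w$, apply the functional $f\mapsto f(1)-e^{a_{ww}}f(0)$. It removes term $w$ and multiplies term 1 by a nonzero number. This is a contradiction.

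*The case $d\ge2$.* Put $j,j'$ in the same *cluster* if $q_j-q_{j'}$ is affine. Split the features into two parts, writing cases as $(x,y)$. Arrange that each affine difference involves unboundedly many $x$-features, and each other difference has unboundedly many disjoint top-degree monomials meeting both parts. A random split does this.

Draw $x^1,\dots,x^k,y$ independently. By Jensen's inequality, all the $(x^a,y)$ are zeros with probability at least $\kappa^k$. In that event the matrix $(e^{q_j(x^a,y)})_{a,j}$ is singular, so
$$\sum_\sigma\operatorname{sgn}(\sigma)e^{Q_\sigma(y)}=0,\qquad Q_\sigma(y)=\sum_a\bigl[q_{\sigma(a)}(x^a,y)-q_{\sigma(a)}(0,y)\bigr],\tag{8}$$
where $\sigma$ ranges over permutations. Each $Q_\sigma$ has degree at most $d-1$ in $y$.

If $\sigma$ maps each cluster to itself, then $Q_\sigma-Q_{\mathrm{id}}$ is constant in $y$. These terms add up to $\Gamma e^{Q_{\mathrm{id}}(y)}$, where $\Gamma$ is a positive multiple of the product of the determinants $\det(e^{q_j(x^a,0)})_{a,j\in J}$ over clusters $J$. In each such matrix, divide every row by its first entry, so that the exponents become affine. By the case $d=1$, each row avoids the span of the earlier rows with probability tending to 1. Hence $\Pr[\Gamma\ne0]\to1$.

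For any other $\sigma$, choose $a$ such that $g=q_{\sigma(a)}-q_a$ is not affine. Then $G_\sigma:=Q_\sigma-Q_{\mathrm{id}}$ is $g(x^a,y)$ plus terms that do not involve $x^a$. With primes denoting independent copies, Cauchy–Schwarz gives
$$\Pr[G_\sigma(y)=G_\sigma(y')]^2\le\Pr[g(x,y)-g(x,y')-g(x',y)+g(x',y')=0].$$
The top-degree monomials of $g$ that meet both parts survive in the last polynomial. So the right side tends to 0 by Fact A.

With probability at least $\kappa^k/2$ over the $x^a$, equation (8) holds for at least a $\kappa^k/2$ fraction of the $y$. By Markov's inequality, we can fix such $x^a$ in all sufficiently late instances so that also $\Gamma\ne0$ and $\Pr_{y,y'}[G_\sigma(y)=G_\sigma(y')]\to0$ for all these $\sigma$. Each such $G_\sigma$ is then diffuse. Now (8) contradicts the lemma for degree $d-1$ and at most $k!$ terms. ■

**Proof of Theorem 4:** If no $R(d,k)$ existed, there would be a sequence of linearly dependent families whose pairwise separation tends to infinity. Relabel each so that $\gamma_1\ne0$. All differences are diffuse by Fact A, contradicting Lemma 6.

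Now apply Lemma 5 to a taxonomy of order $d$. As in the proof of Theorem 3, every $p_j$ is constant on every leaf. Each diagnostic feature is therefore queried somewhere in a binary tree whose depth is bounded in terms of $d$ and $k$. Hence $N_d(k)$ is finite. ■

**Proof of Corollary 3:** The logarithm of each distribution is a sum of terms involving one feature and its parents. It therefore has degree at most $\Delta+1$, and Theorem 4 applies. ■
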